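# Graded stability and parametric continuity of utility when actions are uncountable

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Callaghan characterised the families of preference orderings that have a utility representation continuous in a parameter, assuming countably many actions and a normal parameter space. With uncountably many actions his axioms are insufficient, even when the parameters form a convergent sequence. We introduce an axiom, graded stability, that together with asymmetry is necessary and sufficient for an arbitrary set of actions, provided the parameter space is perfectly normal and paracompact (for instance, metrizable). Neither of these two conditions can be dropped. For countably many actions the characterisation holds on every parameter space and contains O'Callaghan's. A topological form of the axiom characterises jointly continuous utility for every separable action space and every parameter space.

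## 1. Introduction

A utility function $U(a,\theta)$ is *parametrically continuous* if it is continuous in the parameter $\theta\in\Theta$ for each action $a\in A$. O'Callaghan [12, Theorem 2] identifies the preference orderings that have such a representation when $A$ is countable and $\Theta$ is normal. His condition, *perfect pairwise stability*, is that each strict preference holds on an open $F_\sigma$ set of parameters. He leaves open the extension to uncountably many actions [12, Section 5].

We give necessary and sufficient axioms in two settings. In the first, $A$ is any set and $\Theta$ is perfectly normal and paracompact. In the second, $A$ is any separable space, $\Theta$ is any topological space, and utility is jointly continuous.

Neither setting involves compactness. This separates our results from Levin's theorem [9], which follows Hildenbrand [7] and Mas-Colell [10] and takes $A$ to be locally compact and second countable and $\Theta$ metrizable. It also separates them from the extensions of that theorem to submetrizable $k_\omega$-spaces [2, 3]. General criteria in the style of Herden [6] can be applied to $A\times\Theta$, but they assume densely nested families of open lower sets, which in effect are the level sets of the utility. Our axiom concerns comparisons between pairs of actions, and the level sets have to be constructed.

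### 1.1. Motivation

Consumption streams, contracts and strategies usually form uncountable sets that are not locally compact. For such sets, stability of each separate comparison is not enough. A familiar diagonal argument shows why.

**Example 1.** Let $\Theta=\mathbb N^2\cup\{\infty\}$ be the one-point compactification of the discrete space $\mathbb N^2$, so that $\Theta$ is a convergent sequence. The actions are $a_m$ for $m\in\mathbb N$ and $b_g$ for $g\in\mathbb N^{\mathbb N}$. They are ranked by the following scores.

- At $(i,j)$, action $a_m$ scores $2$ if $m=i$ and $0$ otherwise.
- At $(i,j)$, action $b_g$ scores $1$ if $g(i)=j$ and $3$ otherwise.
- At $\infty$, every $a_m$ scores $0$ and every $b_g$ scores $3$.

The only strict preferences at $\infty$ are those for $b_g$ over $a_m$, and each fails only at $(m,g(m))$. Hence preferences are perfectly pairwise stable.

Suppose $U$ is a parametrically continuous representation. Take $\gamma$ strictly between the common value of the $U(a_m,\infty)$ and that of the $U(b_g,\infty)$. For each $m$, continuity lets us choose $g(m)$ with $U(a_m,(m,g(m)))<\gamma$. At that parameter $b_g$ is worse than $a_m$, so $U(b_g,(m,g(m)))<\gamma$ for all $m$. Since $(m,g(m))\to\infty$, the function $U(b_g,\cdot)$ is discontinuous, a contradiction.

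By [12, Theorem 2], every countable set of actions in this example has a parametrically continuous representation. Any characterisation must therefore tie together the comparisons among uncountably many actions.

### 1.2. Overview

Perfect pairwise stability writes the set where $b$ is preferred to $a$ as a countable union of closed sets. We read the $n$th set as "$b$ is better than $a$ by a margin visible at resolution $n$". Graded stability asks that resolutions be consistent across pairs: if $b$ is visibly better than $a$, then at the next resolution any third action is visibly better than $a$ or visibly worse than $b$. It also asks that no single resolution distinguish infinitely many actions from one another.

The proof of sufficiency has three steps.

First, we turn the grades into a numerical gauge of strict preference. It is continuous in the parameter and, by Frink's chain argument [5], satisfies the polygon inequality up to a factor of two. The usual next move is to take an infimum over chains, but that only guarantees upper semicontinuity in the parameter.

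Second, we find countably many benchmarks that approximate every action at every parameter.

Third, we assign utilities to the benchmarks one at a time, balancing the steepest slopes to earlier benchmarks above and below. This balancing rule is known from Lipschitz extension theory [8, 13]. We use it in a single pass, so each utility is a finite expression in the gauge and is continuous in the parameter. The key estimate (Lemma 3) shows that these utilities share one Hölder modulus. They therefore extend to all actions.

Section 2 states the axioms. Section 3 treats parametric continuity. Section 4 treats joint continuity and incomplete preferences, and derives Conjecture 1 of [12] for Hausdorff action spaces. Proofs omitted from the text are in the appendix.

## 2. Parameters, preferences and gradings

Throughout, $\mathbb N=\{0,1,\dots\}$ and $t^+=\max\{t,0\}$.

### 2.1. The parameter space

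Let $\Theta$ be a nonempty topological space. No separation axiom is assumed unless stated. The terms *normal*, *paracompact* and *locally compact* include the Hausdorff property.

A *cozero set* has the form $\{\psi>0\}$ for a continuous $\psi\geq0$, and its complement is a *zero set*. Countable unions of cozero sets are cozero. In a normal space the cozero sets are exactly the open $F_\sigma$ sets. A normal space is *perfectly normal* if every open set is $F_\sigma$.

Metrizable spaces are perfectly normal and paracompact. So are regular hereditarily Lindelöf spaces, such as the split interval and the weak$^*$ dual of a separable Banach space. We use two standard facts [4, Section 5.1]:

- An $F_\sigma$ subspace of a paracompact space is paracompact.
- Every open cover of a paracompact space has an open refinement that is a countable union of families of pairwise disjoint sets.

For $S,T\subseteq\Theta$, write $S\Subset T$ if some continuous $\varphi:\Theta\to[0,1]$ equals $1$ on $S$ and $0$ outside $T$. When $\Theta$ is normal, Urysohn's lemma makes this equivalent to $\operatorname{cl}S\subseteq\operatorname{int}T$.

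### 2.2. Orderings and pairwise stability

Let $A$ be a nonempty set. *Preferences* are binary relations $\prec_\theta$ on $A$, one for each $\theta\in\Theta$. Write $a\precsim_\theta b$ when $b\prec_\theta a$ fails, and put $P(a,b)=\{\theta:a\prec_\theta b\}$. A *representation* is a function $U:A\times\Theta\to\mathbb R$ such that $a\prec_\theta b$ if and only if $U(a,\theta)<U(b,\theta)$.

The axioms of [12] are as follows.

**Axiom $\mathcal O$.** For all $\theta,a,b,c$:

- $\mathcal O_1$: $a\prec_\theta b$ and $b\prec_\theta a$ do not both hold.
- $\mathcal O_2$: $a\prec_\theta b$ implies $a\prec_\theta c$ or $c\prec_\theta b$.

**Axiom $\mathcal{PS}^*$.** Every $P(a,b)$ is an open $F_\sigma$ set.

### 2.3. Graded stability of strict preference

A *grading* of preferences is a family of sets $S_n(a,b)\subseteq\Theta$ such that, for all $n\in\mathbb N$ and $a,b,c\in A$:

- $\mathcal G_1$: $P(a,b)=\bigcup_n S_n(a,b)$.
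- $\mathcal G_2$: $S_n(a,b)\Subset S_{n+1}(a,b)$.
- $\mathcal G_3$: $S_n(a,b)\subseteq S_{n+1}(a,c)\cup S_{n+1}(c,b)$.

Actions $a$ and $b$ are *$n$-apart at $\theta$* if $\theta\in S_n(a,b)\cup S_n(b,a)$. The grading is *Archimedean* if, for each $n$ and $\theta$, no infinite set of actions is pairwise $n$-apart at $\theta$.

**Axiom $\mathcal{GS}$ (graded stability).** Preferences have an Archimedean grading.

### 2.4. Comparing the axioms

**Remark 1.** Conditions $\mathcal G_1$ and $\mathcal G_2$ can be met if and only if every $P(a,b)$ is a cozero set. For normal $\Theta$ this is $\mathcal{PS}^*$. Conditions $\mathcal G_1$ and $\mathcal G_3$ imply $\mathcal O_2$.

Indeed, if the functions $\varphi_n$ witness $\mathcal G_2$, then $P(a,b)=\{\sum_n2^{-n}\varphi_n>0\}$. Conversely, if $P(a,b)=\{\psi>0\}$, take $S_n(a,b)=\{\psi\geq2^{-n}\}$. The last assertion is immediate.

For countably many actions, graded stability demands nothing further.

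**Remark 2** (proof in the appendix). Let $A$ be countable and let $\mathcal O_1$ hold. Then $\mathcal{GS}$ holds if and only if $\mathcal O_2$ holds and every $P(a,b)$ is a cozero set.

## 3. Parametric continuity of utility

In this section $A$ carries no topology.

### 3.1. The representation theorem

**Theorem 1.** *Suppose that either*

1. *$A$ is any set and $\Theta$ is perfectly normal and paracompact, or*
2. *$A$ is countable and $\Theta$ is any topological space.*

*Then preferences have a parametrically continuous representation if and only if $\mathcal O_1$ and $\mathcal{GS}$ hold.*

By Remark 2, the second case contains [12, Theorem 2], which is not used in our proofs.

*Proof.* We show that irreflexive preferences satisfy $\mathcal{GS}$ if and only if there are parametrically continuous functions $u_1,u_2,\ldots:A\times\Theta\to[0,1]$ with
$$
a\prec_\theta b\iff u_l(a,\theta)<u_l(b,\theta)\text{ for some }l. \tag{1}
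$$

Given such functions, put
$$
D_\theta(a,b)=\sum_{l\geq1}2^{-l}\bigl(u_l(b,\theta)-u_l(a,\theta)\bigr)^+,\qquad S_n(a,b)=\{\theta:D_\theta(a,b)\geq2^{-n}\}. \tag{2}
$$
Then $\mathcal G_1$ follows from (1), $\mathcal G_2$ from continuity of $D$ in $\theta$, and $\mathcal G_3$ from the triangle inequality for $D_\theta$. Any infinite set of actions contains a sequence of distinct actions along which every $u_l(\cdot,\theta)$ converges. Late terms of that sequence are not $n$-apart at $\theta$, so the grading is Archimedean.

Conversely, assume $\mathcal{GS}$. We use the terms and lemmas of Section 3.2. There is a countable dense family of benchmarks: Lemma 2 supplies one in case 1, and the constant maps form one in case 2. Lemma 4 then gives functions satisfying (1).

Now, if (1) and $\mathcal O_1$ hold, then $U=\sum_l2^{-l}u_l$ is a parametrically continuous representation. To see this, note that $a\precsim_\theta b$ gives $u_l(a,\theta)\leq u_l(b,\theta)$ for all $l$. If $a\prec_\theta b$, then $a\precsim_\theta b$ by $\mathcal O_1$, and one of these inequalities is strict.

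Finally, any parametrically continuous representation $U$ implies $\mathcal O_1$. After an increasing homeomorphism of $\mathbb R$ onto $(0,1)$, it gives (1) with every $u_l=U$. ∎

One consequence is that continuity of utility differences up to a fixed factor can be improved to exact continuity.

**Corollary 1** (proof in the appendix). *Let $A$ be any set and $\Theta$ metrizable. Let $V$ be a bounded representation, not assumed continuous. Suppose there is $K\geq1$ such that, for all $a,b$, the function $D=(V(b,\cdot)-V(a,\cdot))^+$ satisfies*
$$
D(\theta)/K\leq\liminf_{\eta\to\theta}D(\eta)\leq\limsup_{\eta\to\theta}D(\eta)\leq KD(\theta)
$$
*at every nonisolated $\theta$. Then preferences have a parametrically continuous representation.*

Neither hypothesis on $\Theta$ can be removed from the first case of Theorem 1.

**Proposition 1** (proof in the appendix). *There is a compact Hausdorff parameter space, and also a perfectly normal one, on which some preferences over $\aleph_1$ actions satisfy $\mathcal O_1$ and $\mathcal{GS}$ but have no parametrically continuous representation.*

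### 3.2. Gauges, benchmarks and interpolation

In this subsection every $\prec_\theta$ is irreflexive and a grading is fixed. Asymmetry is not needed. Put $\lambda=2^{-1/4}$. Call a nonnegative function $r$ of two variables *polygonal* if
$$
r(i_0,i_m)\leq2\sum_{l=0}^{m-1}r(i_l,i_{l+1})
$$
for every chain $i_0,\dots,i_m$ with $m\geq1$.

**Lemma 1** (proof in the appendix). *There are polygonal functions $\rho_\theta:A^2\to[0,1]$ such that, for all $a,b$:*

- *(a) $\rho_\theta(a,b)$ is continuous in $\theta$, and is positive exactly when $a\prec_\theta b$;*
- *(b) $\rho_\theta(a,b)\geq\lambda^n$ if $\theta\in S_n(a,b)$, and $\rho_\theta(a,b)\leq\lambda^n$ otherwise.*

Put $\sigma_\theta(a,b)=\max\{\rho_\theta(a,b),\rho_\theta(b,a)\}$. This function is also polygonal. It is at most $\lambda^n$ when $a$ and $b$ are not $n$-apart at $\theta$.

A *benchmark* is a locally constant map $z:V\to A$ on a cozero set $V\subseteq\Theta$. A family of benchmarks is *dense* if, for all $a$, $\theta$ and $\varepsilon>0$, some member $z$ is defined at $\theta$ and has $\sigma_\theta(a,z(\theta))\leq\varepsilon$.

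**Lemma 2** (proof in the appendix). *If $\Theta$ is perfectly normal and paracompact and the grading is Archimedean, there is a countable dense family of benchmarks.*

The next lemma replaces the infimum over chains.

**Lemma 3.** *Let $r:\mathbb N^2\to(0,1]$ be polygonal. Put $x_0=0$, $x_1=1$ and*
$$
x_k=\max_{j<k}\,\min_{i<k}\ \frac{r(k,j)\,x_i+r(i,k)\,x_j}{r(i,k)+r(k,j)}\qquad(k\geq2). \tag{3}
$$
*Then every $x_k$ lies in $[0,1]$, and for all $i,j$,*
$$
x_j-x_i\leq\sqrt{2\,r(i,j)/r(0,1)}.
$$

*Proof.* Each $x_k$ with $k\geq2$ is a weighted average of earlier values, so it lies in $[0,1]$. For $k\geq2$ define
$$
L_k(t)=\max_{i<k}\frac{t-x_i}{r(i,k)},\qquad R_k(t)=\max_{j<k}\frac{x_j-t}{r(k,j)}.
$$
A number $t$ is at most the fraction in (3) exactly when $(t-x_i)/r(i,k)\leq(x_j-t)/r(k,j)$. Hence $t\leq x_k$ if and only if $L_k(t)\leq R_k(t)$. By continuity,
$$
L_k(x_k)=R_k(x_k). \tag{4}
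$$

We need only consider pairs $(i,j)$ with $x_i<x_j$. If such a pair is not $(0,1)$, its larger index is at least $2$, and we replace the pair as follows.

- If $j>i$, then (4) at $k=j$ gives $j'<j$ with $\dfrac{x_{j'}-x_j}{r(j,j')}\geq\dfrac{x_j-x_i}{r(i,j)}$. Pass to $(i,j')$ and put $e=r(j,j')$.
- If $i>j$, then (4) at $k=i$ gives $i'<i$ with $\dfrac{x_i-x_{i'}}{r(i',i)}\geq\dfrac{x_j-x_i}{r(i,j)}$. Pass to $(i',j)$ and put $e=r(i',i)$.

In both cases the difference of values is multiplied by at least $1+e/r(i,j)$, and the sum of the indices falls. Repetition gives pairs $(i_s,j_s)$, $0\leq s\leq N$, that start at $(i,j)$ and end at $(0,1)$, together with numbers $e_0,\dots,e_{N-1}$.

Put $\Delta_s=x_{j_s}-x_{i_s}$ and $T_s=r(i,j)+e_0+\dots+e_{s-1}$. Each replacement adds one link at an end of a chain, so $T_s$ is the sum of $r$ along a chain from $i_s$ to $j_s$. Thus $r(i_s,j_s)\leq2T_s$, and
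$$
\frac{\Delta_{s+1}}{\Delta_s}\geq1+\frac{e_s}{2T_s}\geq\sqrt{1+\frac{e_s}{T_s}}=\sqrt{\frac{T_{s+1}}{T_s}}.
$$
Multiplying these inequalities and using $T_N\geq r(0,1)/2$, we get
$$
1=\Delta_N\geq\Delta_0\sqrt{T_N/T_0}\geq(x_j-x_i)\sqrt{\frac{r(0,1)}{2\,r(i,j)}}.\qquad∎
$$

Applying (3) to benchmarks gives the utilities, with no assumption on $\Theta$.

**Lemma 4** (proof in the appendix). *If there is a countable dense family of benchmarks, then there are parametrically continuous $u_1,u_2,\ldots:A\times\Theta\to[0,1]$ that satisfy (1) and, for all $l,a,b,\theta$,*
$$
u_l(b,\theta)-u_l(a,\theta)\leq2\sqrt{\rho_\theta(a,b)}. \tag{5}
$$

## 4. Extensions to joint continuity and incomplete preferences

Now let $A$ be a topological space. Given a grading, put
$$
N_n(a)=\{(b,\theta):a\text{ and }b\text{ are not $n$-apart at }\theta\}.
$$
The grading is *jointly continuous* if every $N_n(a)$ is a neighbourhood of $\{a\}\times\Theta$ in $A\times\Theta$. It is *separately continuous* if every section $\{b:(b,\theta)\in N_n(a)\}$ is a neighbourhood of $a$. Under $\mathcal O_1$, both conditions are automatic for discrete $A$.

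**Theorem 2.** *Suppose that either*

1. *$A$ is any topological space and $\Theta$ is perfectly normal and paracompact, or*
2. *$A$ is separable and $\Theta$ is any topological space.*

*Then preferences have a jointly continuous representation if and only if they satisfy $\mathcal O_1$ and have a jointly continuous Archimedean grading. The same holds with "separately" in place of "jointly". In case 2, "Archimedean" may be omitted.*

*Proof.* For necessity, use the grading (2). The function $(b,\theta)\mapsto D_\theta(a,b)+D_\theta(b,a)$ inherits joint or separate continuity from the $u_l$, and it vanishes when $b=a$. Hence the grading has the corresponding continuity.

For sufficiency, we first need a countable dense family of benchmarks. Lemma 2 gives one in case 1. In case 2, take the constant maps with values in a countable dense subset of $A$. These form a dense family by separate continuity of the grading and Lemma 1(b), without the Archimedean property.

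Take the functions $u_l$ of Lemma 4. For $(b,\eta)\in N_n(a)$, inequality (5) gives
$$
|u_l(b,\eta)-u_l(a,\theta)|\leq2\lambda^{n/2}+|u_l(a,\eta)-u_l(a,\theta)|.
$$
So each $u_l$ is jointly or separately continuous whenever the grading is. As in Theorem 1, $\sum_l2^{-l}u_l$ is the required representation. ∎

The usual continuity axiom in this setting is $\mathcal{CG}$: the graph $\Gamma=\{(\theta,a,b):a\precsim_\theta b\}$ is closed. For uncountable $A$, O'Callaghan [12, Section 5] suggests strengthening it to a "perfectly closed graph". The natural reading is that $\Gamma$ is a zero set. With local compactness, this is enough.

**Corollary 2** (proof in the appendix). *Let $A$ be locally compact and second countable, and let $\Theta$ be any topological space. Preferences have a jointly continuous representation if and only if $\mathcal O$ holds and $\Gamma$ is a zero set. If $\Theta$ is perfectly normal, these conditions are equivalent to $\mathcal O$ and $\mathcal{CG}$.*

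The last sentence is Conjecture 1 of [12], for Hausdorff $A$. It contains Levin's theorem for complete preferences on a fixed action space.

Without local compactness, a zero-set graph is not enough. In Example 1, give $A$ the Polish topology of the disjoint sum $\mathbb N\sqcup\mathbb N^{\mathbb N}$. At each isolated parameter the scores are locally constant on $A$. Moreover, $a_m\prec_\theta b_h$ whenever $h(m)=g(m)$ and $\theta\neq(m,g(m))$. Hence $\Gamma$ is closed in a metrizable space, and so is a zero set. Yet no continuous representation exists.

Asymmetry was needed only to add the $u_l$ into one function. Omitting that step gives a result for incomplete preferences.

**Theorem 3.** *Let $A$ and $\Theta$ be as in either case of Theorem 2. Let each $\precsim_\theta$ be reflexive and transitive, and read $a\prec_\theta b$ as "not $b\precsim_\theta a$". There are jointly (separately) continuous $u_1,u_2,\ldots:A\times\Theta\to[0,1]$ with*
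$$
a\precsim_\theta b\iff u_l(a,\theta)\leq u_l(b,\theta)\text{ for all }l
$$
*if and only if the relations $\prec_\theta$ have a jointly (separately) continuous Archimedean grading.*

*Proof.* The relations $\prec_\theta$ are irreflexive, and the displayed condition is equivalent to (1). The proofs of Theorems 1 and 2 establish the equivalence between (1) and the existence of such a grading using irreflexivity alone. ∎

## 5. A closing remark

Our characterisations allow either $A$ or $\Theta$ to be arbitrary, but not both. Proposition 1 shows that graded stability is insufficient when both restrictions are lifted. By Lemma 4, the obstacle is the absence of a countable dense family of benchmarks. We do not know whether $\mathcal O_1$ and $\mathcal{GS}$ suffice for every set of actions when $\Theta=\{0,1\}^S$ with $S$ uncountable.

## Appendix. Proofs

### Proof of Lemma 1

For each pair $a,b$, let $\varphi_n$ witness $S_n(a,b)\Subset S_{n+1}(a,b)$, and put
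$$
\rho_\theta(a,b)=\sup_n\lambda^n\varphi_n(\theta).
$$
This is a uniform limit of continuous finite maxima. It vanishes outside $P(a,b)$ and is at least $\lambda^n$ on $S_n(a,b)$. Outside $S_n(a,b)$, every $\varphi_k$ with $k<n$ vanishes. This proves (a) and (b).

Fix $\theta$ and drop it from the notation. If $\rho(a,b)>0$, let $n$ be least with $\theta\in S_n(a,b)$. Then $\rho(a,b)\leq\lambda^{n-1}$, while $\mathcal G_3$ gives $\max\{\rho(a,c),\rho(c,b)\}\geq\lambda^{n+1}$. Hence $\rho(a,b)\leq\sqrt2\max\{\rho(a,c),\rho(c,b)\}$ for all $a,b,c$. Applying this twice gives
$$
\rho(a,d)\leq2\max\{\rho(a,b),\rho(b,c),\rho(c,d)\}. \tag{6}
$$

We finish with Frink's induction on the length $m$ of a chain $a_0,\dots,a_m$. The polygon inequality holds for $m=0$ because $\rho(a,a)=0$. For $m\geq1$, let $T$ be the sum along the chain. Let $l\leq m-1$ be largest such that the sum from $a_0$ to $a_l$ is at most $T/2$. The sum from $a_{l+1}$ to $a_m$ is then also at most $T/2$. By induction, $\rho(a_0,a_l)\leq T$ and $\rho(a_{l+1},a_m)\leq T$. Also $\rho(a_l,a_{l+1})\leq T$, so (6) gives $\rho(a_0,a_m)\leq2T$. ∎

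### Proof of Lemma 2

Call a set of actions *$\varepsilon$-separated at $\theta$* if $\sigma_\theta>\varepsilon$ on all its pairs of distinct elements. We first bound the size of such sets for fixed $\theta$ and $\varepsilon$.

Take $n$ with $4\lambda^n\leq\varepsilon$. Choose actions successively, each $n$-apart at $\theta$ from all earlier ones. By the Archimedean property, the process stops at a finite set $M$. Every action then has $\sigma_\theta$-distance at most $\lambda^n$ from a member of $M$. Two actions this close to the same member have $\sigma_\theta\leq4\lambda^n\leq\varepsilon$. So an $\varepsilon$-separated set has at most $|M|$ elements.

Now fix a rational $\varepsilon>0$ and $m\geq1$. For $t=(a_1,\dots,a_m)\in A^m$, the set
$$
W_t=\{\theta:\sigma_\theta(a_i,a_j)>\varepsilon\text{ for all }i\neq j\}
$$
is open. The union $\Omega$ of these sets is open, hence $F_\sigma$, hence paracompact. Its cover $(W_t)$ therefore has an open refinement $\bigcup_{s\in\mathbb N}\mathcal V_s$ in which each $\mathcal V_s$ is a disjoint family.

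For each $O\in\mathcal V_s$, choose $t$ with $O\subseteq W_t$, and let $z_{s,i}$ equal the $i$th entry of $t$ on $O$. Then $z_{s,i}$ is locally constant on the open set $\bigcup\mathcal V_s$, which is cozero by perfect normality. As $\varepsilon,m,s,i$ vary, we obtain countably many benchmarks.

Given $\theta$ and a rational $\varepsilon>0$, let $m$ be the largest size of an $\varepsilon$-separated set at $\theta$. Then $\theta$ lies in the corresponding $\Omega$. For some $s$, the actions $z_{s,1}(\theta),\dots,z_{s,m}(\theta)$ form an $\varepsilon$-separated set of that largest size. Every action is therefore within $\varepsilon$ of one of them. ∎

### Proof of Lemma 4

**Step 1 (a gauge on benchmarks).** For each benchmark $z:V\to A$ in the family, choose a continuous $\psi\geq0$ with $V=\{\psi>0\}$. Form the triple $(z,V,1/(1+m\psi))$ for each $m\geq1$. List all these triples as $(z_k,V_k,\delta_k)$, $k\in\mathbb N$. Each $\delta_k$ is continuous, takes values in $(0,1]$, and equals $1$ outside $V_k$.

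Treat the actions as further indices, with $V_a=\Theta$, $z_a\equiv a$ and $\delta_a\equiv0$. For $i,j\in\mathbb N\sqcup A$, put
$$
r_\theta(i,j)=
\begin{cases}
\max\{\delta_i(\theta),\,\delta_j(\theta),\,\rho_\theta(z_i(\theta),z_j(\theta))\}&\text{if }\theta\in V_i\cap V_j,\\
1&\text{otherwise.}
\end{cases}
$$
Then $r_\theta=\rho_\theta$ on $A^2$, and $r_\theta>0$ on $\mathbb N^2$.

The function $r_\theta(i,j)$ is continuous in $\theta$. On the open set $V_i\cap V_j$, this holds because $z_i$ and $z_j$ are locally constant. At any other point it holds because the function lies between $\max\{\delta_i,\delta_j\}$ and $1$, and these continuous bounds agree at that point.

Each $r_\theta$ is polygonal. If $\theta\notin V_i$ for some index $i$ of a chain, then some link equals $1$ and the inequality is trivial. Otherwise, the $\delta$-values of the endpoints are bounded by the first and last links, and the $\rho$-term is bounded by Lemma 1.

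For $k\in\mathbb N$, put $e_k(a,\theta)=\max\{r_\theta(a,k),r_\theta(k,a)\}$, which is continuous in $\theta$. Using density and then taking $m$ large, we get
$$
\inf_k e_k(a,\theta)=0\quad\text{for all }a,\theta. \tag{7}
$$

**Step 2 (one function for each pair of indices).** Fix distinct $p,q\in\mathbb N$. Reorder $\mathbb N$, independently of $\theta$, so that $p$ is first and $q$ is second. Apply Lemma 3 to $r_\theta$ in this order, and write $x_k(\theta)$ for the value given to the index $k$. By induction in (3), each $x_k$ is continuous in $\theta$.

Put $y_k(\theta)=\sqrt{r_\theta(p,q)}\,x_k(\theta)\in[0,1]$. Then
$$
y_p(\theta)=0,\qquad y_q(\theta)=\sqrt{r_\theta(p,q)},\qquad y_j(\theta)-y_i(\theta)\leq\sqrt{2r_\theta(i,j)}.
$$
The polygon inequality along $i,a,b,j$ now yields
$$
y_j(\theta)-y_i(\theta)\leq2\sqrt{e_i(a,\theta)+\rho_\theta(a,b)+e_j(b,\theta)}. \tag{8}
$$

Take $b=a$ in (8). It shows that $y_k(\theta)$ converges along any sequence of indices with $e_k(a,\theta)\to0$, and that the limit does not depend on the sequence. Such sequences exist by (7). Call the limit $u^{pq}(a,\theta)$. Passing to limits in (8) gives (5) for $u^{pq}$, and also
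$$
|u^{pq}(a,\theta)-y_k(\theta)|\leq2\sqrt{e_k(a,\theta)}\quad\text{for all }k. \tag{9}
$$
Consequently, for every $k$,
$$
|u^{pq}(a,\eta)-u^{pq}(a,\theta)|\leq2\sqrt{e_k(a,\eta)}+|y_k(\eta)-y_k(\theta)|+2\sqrt{e_k(a,\theta)}.
$$
The right side is continuous in $\eta$ and equals $4\sqrt{e_k(a,\theta)}$ at $\eta=\theta$. By (7), $u^{pq}(a,\cdot)$ is continuous.

**Step 3 (strict preference).** Suppose $c=\rho_\theta(a,b)>0$. For small $\varepsilon>0$, choose $p,q$ with $e_p(a,\theta)\leq\varepsilon$ and $e_q(b,\theta)\leq\varepsilon$. The polygon inequality along $a,p,q,b$ gives $r_\theta(p,q)\geq c/2-2\varepsilon$. If $\varepsilon<c/6$, this exceeds $\varepsilon\geq\delta_p(\theta)=r_\theta(p,p)$, so $p\neq q$. By (9),
$$
u^{pq}(b,\theta)-u^{pq}(a,\theta)\geq\sqrt{c/2-2\varepsilon}-4\sqrt\varepsilon,
$$
which is positive for small $\varepsilon$.

Conversely, if $u^{pq}(a,\theta)<u^{pq}(b,\theta)$ for some $p,q$, then $\rho_\theta(a,b)>0$ by (5). Any enumeration of the $u^{pq}$ therefore satisfies (1). ∎

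### Proof of Corollary 1

Put $M=2K^2$ and $S_n(a,b)=\{\theta:V(b,\theta)-V(a,\theta)\geq M^{-n}\}$. Condition $\mathcal G_1$ is clear, and $\mathcal G_3$ holds because $M\geq2$.

If $\theta\in\operatorname{cl}S_n(a,b)$, the upper bound in the hypothesis gives $D(\theta)\geq M^{-n}/K$. Since $M^{-n}/K^2>M^{-n-1}$, the lower bound gives $\theta\in\operatorname{int}S_{n+1}(a,b)$. This proves $\mathcal G_2$. The grading is Archimedean because $V$ is bounded, so Theorem 1 applies. ∎

### Proof of Proposition 1

**Step 1 (the preferences).** Suppose $\Theta$ has clopen sets $C_p$ and points $\theta_p\in C_p$, for $p\in\omega_1$, such that:

- (α) each point of $\Theta$ lies in only finitely many $C_p$;
- (β) no uncountable subfamily of the $\theta_p$ has pairwise disjoint neighbourhoods.

Let $A=\{o\}\cup(\omega_1\times\{0,1\})$, ordered with $o$ least and the rest lexicographically. Put $\pi_\theta(p,i)=(p,i)$ if $\theta\in C_p$, and let $\pi_\theta$ send every other action to $o$. Define $a\prec_\theta b$ by $\pi_\theta(a)<\pi_\theta(b)$.

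Then $\mathcal O$ holds. Each $P(a,b)$ is a Boolean combination of at most two of the $C_p$, so it is clopen. Hence $S_n(a,b)=P(a,b)$ defines a grading. It is Archimedean because, by (α), each ordering has finitely many indifference classes.

Suppose $U$ is a parametrically continuous representation. There is a rational $\gamma$ such that, for uncountably many $p$, the open set
$$
\{\theta\in C_p:U((p,0),\theta)<\gamma<U((p,1),\theta)\}
$$
contains $\theta_p$. These sets are pairwise disjoint, since $(p,1)\prec_\theta(q,0)$ whenever $p<q$ and $\theta\in C_p\cap C_q$. This contradicts (β).

**Step 2 (a compact space).** Let $\Theta$ consist of the subsets of $\omega_1$ with at most two elements. It is a closed subspace of $\{0,1\}^{\omega_1}$. Put $C_p=\{\theta:p\in\theta\}$ and $\theta_p=\{p\}$, so that (α) holds.

A neighbourhood of $\{p\}$ contains $\{p,q\}$ for all $q$ outside some finite set $F_p$. Suppose neighbourhoods are given for all $p$ in an uncountable set $E$. Choose a countably infinite $E_0\subseteq E$, then $q\in E$ outside $E_0\cup\bigcup_{p\in E_0}F_p$, and then $p\in E_0\setminus F_q$. The neighbourhoods of $\{p\}$ and $\{q\}$ both contain $\{p,q\}$. This proves (β).

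**Step 3 (a perfectly normal space).** We use Bing's construction [1, Examples G and H], with finite supports as in Michael [11]. Let $Y$ be the set of finite families of subsets of $\omega_1$, and let $\Theta=\omega_1\sqcup(Y\times\mathbb N)$. For $E\subseteq\omega_1$ put
$$
W_E=E\cup\{(y,m):E\in y\}.
$$
Generate the topology by the singletons of $Y\times\mathbb N$, the sets $W_E$ and their complements, and the complements of the sets $Y\times\{m\}$.

The sets $\omega_1$ and $Y\times\{m\}$ are closed and discrete. Hence points are closed and every subset of $\Theta$ is $F_\sigma$. If $F,F'$ are disjoint closed sets and $E=F\cap\omega_1$, then
$$
(W_E\setminus F')\cup F\quad\text{and}\quad\bigl((\Theta\setminus W_E)\setminus F\bigr)\cup F'
$$
are disjoint sets containing $F$ and $F'$. Each is an open set together with some isolated points, so each is open. Thus $\Theta$ is perfectly normal.

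Put $C_p=W_{\{p\}}$ and $\theta_p=p$. Condition (α) holds because each $y$ is finite. A neighbourhood of $p$ contains all $(y,m)$ with $m$ large and
$$
y\cap\mathcal E_p=\{E\in\mathcal E_p:p\in E\},
$$
for some finite family $\mathcal E_p$. This equation defines a nonempty cylinder in $\{0,1\}^{\mathcal P(\omega_1)}$. Such cylinders have positive coin-tossing measure, so among uncountably many of them two meet, say those of $p$ and $q$. Intersecting a common member with $\mathcal E_p\cup\mathcal E_q$ gives a finite common member $y$. For large $m$, the point $(y,m)$ lies in both neighbourhoods. This proves (β). ∎

### Proof of Corollary 2

If $U$ is a jointly continuous representation, then $\mathcal O$ holds and $\Gamma$ is the zero set of $(U(a,\theta)-U(b,\theta))^+$.

For the converse, choose $g_\theta(a,b)\geq0$, continuous in $(\theta,a,b)$ and positive exactly when $a\prec_\theta b$. We use the fact that maximising or minimising a jointly continuous function over a compact factor gives a continuous function of the remaining variables.

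**Step 1 (compact $A$).** Put $t_0\equiv1$ and
$$
t_{n+1}(\theta)=\tfrac12\min_{a,b,c\in A}\max\{g_\theta(a,c),\ g_\theta(c,b),\ t_n(\theta)-g_\theta(a,b)\}.
$$
If the first two entries vanish, so does $g_\theta(a,b)$, by $\mathcal O_2$. By induction and compactness, each $t_n$ is therefore positive and continuous. Taking $a=b=c$ shows that $t_{n+1}\leq t_n/2$.

Let $S_n(a,b)=\{\theta:g_\theta(a,b)\geq t_n(\theta)\}$. Condition $\mathcal G_1$ holds because $t_n\to0$. Condition $\mathcal G_2$ is witnessed by $(g-t_{n+1})/(t_n-t_{n+1})$, truncated to $[0,1]$. On $S_n(a,b)$ the third entry above is nonpositive, which gives $\mathcal G_3$. Each $N_n(a)$ is open and contains $\{a\}\times\Theta$. Case 2 of Theorem 2 now gives a jointly continuous representation.

**Step 2 (locally compact $A$).** Choose nonempty compact sets $K_1\subseteq K_2\subseteq\cdots$ whose interiors cover $A$. Step 1 gives continuous representations $v_m:K_m\times\Theta\to[0,1]$. Call $f$ *monotone* if $a\precsim_\theta b$ implies $f(a,\theta)\leq f(b,\theta)$.

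Let $f:K_m\times\Theta\to[0,1]$ be continuous and monotone, and let $\varepsilon>0$. Put $d_\theta(a,b)=(v_{m+1}(b,\theta)-v_{m+1}(a,\theta))^+$ and
$$
L(\theta)=\max_{a,b\in K_m}\frac{(f(b,\theta)-f(a,\theta)-\varepsilon)^+}{d_\theta(a,b)},
$$
with $0/0=0$. By monotonicity and continuity, the numerator vanishes on a neighbourhood of each zero of the denominator. So the quotient is continuous, and hence so is $L$. The usual Lipschitz extension formula
$$
f'(b,\theta)=\min\Bigl\{1,\ \min_{a\in K_m}\bigl[f(a,\theta)+L(\theta)d_\theta(a,b)\bigr]\Bigr\}
$$
defines a continuous monotone $f':K_{m+1}\times\Theta\to[0,1]$ with $f-\varepsilon\leq f'\leq f$ on $K_m\times\Theta$.

For $m,k\geq1$, start with $v_m$ and repeat this operation with errors $2^{-s}/k$, $s=1,2,\dots$. The resulting functions converge uniformly on every $K_j\times\Theta$. Their limit $f_{mk}:A\times\Theta\to[0,1]$ is continuous, monotone, and within $1/k$ of $v_m$ on $K_m\times\Theta$.

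If $a\prec_\theta b$, choose $m$ with $a,b\in K_m$. Then $f_{mk}(a,\theta)<f_{mk}(b,\theta)$ for large $k$. Hence $\sum_{m,k\geq1}2^{-m-k}f_{mk}$ is a jointly continuous representation.

**Step 3 (perfectly normal $\Theta$).** The space $A^2$ is metrizable and has a countable base. Every open subset of $\Theta\times A^2$ is thus a countable union of products $O\times B$, with $O$ open in $\Theta$ and $B$ in that base. Each such product is a cozero set. So $\Gamma$ is closed if and only if it is a zero set. ∎

### Proof of Remark 2

One direction is Remark 1. For the other, give $A$ the discrete topology. If every $P(a,b)$ is a cozero set, then $\Gamma$ is a zero set, and Corollary 2 gives a continuous representation. The grading (2) then verifies $\mathcal{GS}$. ∎
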